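\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{result}[proposition]{Result}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathbf{K}_{\bm{x}\bm{x}}}
\newcommand{\Kx}{\mathbf{K}_{(\cdot)\bm{x}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mupost}{\mu_{f\mid\bm{y}}}
\newcommand{\musgd}{\mu_{\mathrm{SGD}}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\title{A Short Proof of the Spectral Error Bound for\\Stochastic Gradient Descent in Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stochastic gradient descent can approximate a Gaussian process posterior well long before its weights converge.
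Lin et al.\ (2023) account for this with a high-probability bound on the error of the averaged iterate along each spectral basis function.
We prove this bound without solving the recursion for the iterates.
Adding up the update equations and taking a maximum bounds the error, on every run, by the largest partial sum of the gradient noise.
The Azuma--Hoeffding inequality then completes the proof.
For Gaussian noise we recover the published constants.
For general sub-Gaussian noise, the published term $\log(N/\delta)$ has to be corrected to $\log(2N/\delta)$: we prove the corrected bound, and show that the factor $2$ cannot be lowered.
\end{abstract}

\section{Introduction}

Conditioning a Gaussian process (GP) on $N$ observations means solving an $N\times N$ linear system, which is too expensive to do directly when $N$ is large.
Lin et al.\ \cite{lin23} propose solving it approximately by stochastic gradient descent (SGD).
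Their main theorem \cite[Proposition 1]{lin23} shows that Polyak-averaged SGD is accurate along those \emph{spectral basis functions} which belong to large eigenvalues of the kernel matrix, however small the remaining eigenvalues are.
Rathore et al.\ \cite{rathore25} have since analyzed sketch-and-project solvers along the same basis functions.

The proof in \cite[Appendix E]{lin23}, to which the later account \cite{antoran24} also refers, is an explicit calculation.
It finds formulas for the noiseless and noisy iterates, averages them, reorders a double sum, and estimates a bias and a variance by geometric series.
Little of this detail survives in the final bound, which raises a question: \emph{can the averaged error be bounded without computing the iterates?}

We show that it can, and contribute the following.
(i) We replace the calculation by a deterministic inequality with a two-line proof, after which the theorem needs only a tail bound for unweighted sums of the noise.
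(ii) We obtain from the same argument a bound that holds on every run, and a guarantee for noise that depends on the iterates.
(iii) We determine the correct constant inside the logarithm: the published one is valid for Gaussian noise, but not for all sub-Gaussian noise.

\section{Averaged Stochastic Gradient Descent in Gaussian Processes}

Let $f\sim\mathrm{GP}(0,k)$ be observed at inputs $\bm{x}=(x_1,\dots,x_N)$ under Gaussian noise of covariance $\sigma^2\I$, where $\sigma^2>0$, giving data $\bm{y}\in\R^N$.
Write $\K$ for the kernel matrix, and $\Kx\bm{a}=\sum_j a_jk(x_j,\cdot)$.
The posterior mean is
\begin{equation}
\mupost=\Kx\bm\alpha^*,\qquad \bm\alpha^*=(\K+\sigma^2\I)^{-1}\bm{y}.
\end{equation}

\subsection{Spectral Basis Functions}

As in \cite{lin23}, let $\K$ have eigenvalues $\lambda_1\geq\dots\geq\lambda_N>0$ and orthonormal eigenvectors $\bm{u}_1,\dots,\bm{u}_N$.
The spectral basis functions are $u^{(i)}=\Kx\bm{u}_i/\sqrt{\lambda_i}$.
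In the reproducing kernel Hilbert space $H_k$ we have $\langle\Kx\bm{a},\Kx\bm{b}\rangle_{H_k}=\bm{a}^T\K\bm{b}$.
Hence the $u^{(i)}$ are orthonormal, and the orthogonal projection onto the span of $u^{(i)}$ satisfies
\begin{equation}
\label{eq:proj}
\|\proj_{u^{(i)}}\Kx\bm{a}\|_{H_k}=|\langle\Kx\bm{a},u^{(i)}\rangle_{H_k}|=\sqrt{\lambda_i}\,|\bm{u}_i^T\bm{a}|.
\end{equation}

\subsection{Stochastic Gradients and Polyak Averaging}
\label{sec:sgd}

We use the objective of \cite[Appendix E]{lin23}, which together with its gradient is
\begin{equation}
\label{eq:grad}
L(\bm\alpha)=\frac{\|\bm{y}-\K\bm\alpha\|_2^2}{2\sigma^2}+\frac{\bm\alpha^T\K\bm\alpha}{2},
\qquad
\nabla L(\bm\alpha)=\frac{\K(\K+\sigma^2\I)}{\sigma^2}(\bm\alpha-\bm\alpha^*).
\end{equation}
SGD with learning rate $\eta$ and gradient noise $\bm\zeta_s$, averaged over $t\geq1$ steps, is given by
\begin{equation}
\label{eq:sgd}
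\bm\alpha_0=\bm{0},\qquad
\bm\alpha_s=\bm\alpha_{s-1}-\eta\big(\nabla L(\bm\alpha_{s-1})+\bm\zeta_s\big),\qquad
\musgd=\frac1t\sum_{s=1}^t\Kx\bm\alpha_s.
\end{equation}
For $G>0$, we call the noise \emph{$G$-sub-Gaussian} if it is adapted to a filtration $(\mathcal{F}_s)$ and
\begin{equation}
\label{eq:subg}
\E\big(\exp(\bm\theta^T\bm\zeta_s)\mid\mathcal{F}_{s-1}\big)\leq\exp\big(G^2\|\bm\theta\|_2^2/2\big)\qquad\text{for all }\bm\theta\in\R^N\text{ and }s\geq1.
\end{equation}
This covers the independent centered noise considered in \cite{lin23}, and also lets the noise depend on earlier iterates.\footnote{The definition printed in \cite{lin23} has $G$ in place of $G^2$. We treat this as a misprint. When $\bm{y}=\bm{0}$ the error scales linearly with the noise, whereas that parameter scales quadratically, so no bound proportional to it can hold for small noise. To use the printed convention, replace $G$ by $\sqrt{G}$ in our bounds.}

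Analyses of averaging on quadratics go back to Polyak and Juditsky \cite{polyak92}, and commonly take one of two routes.
The first computes the weight that each noise term receives in the average, as in \cite{lin23}.
The second sums the updates to express the averaged error through the mean noise and a boundary term, and then needs a separate estimate for the last iterate \cite{mou20}.
Suvorikova et al.\ \cite{suvorikova26} give recent versions of both representations.

Our argument draws on several other earlier ideas.
Flammarion and Bach \cite{flammarion15} multiply the averaged error by the number of steps, which turns convergence into stability of a recursion with constant coefficients, and study that recursion through its characteristic roots.
Sandler et al.\ \cite{sandler23} use linearity to derive a recursion for moving averages of the iterates.
Wang et al.\ \cite{wang97} relate convergence along individual sample paths to averages of the noise.

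\section{Spectral Error Bounds via Partial Sums of the Noise}

We now state the theorem and describe the step that shortens its proof.
Denote the error along the $i$th spectral basis function by
\begin{equation}
\err_i=\|\proj_{u^{(i)}}\mupost-\proj_{u^{(i)}}\musgd\|_{H_k},
\qquad\text{and let}\qquad
\rho_i=\frac{\sigma^2}{\lambda_i+\sigma^2}<1.
\end{equation}

\begin{proposition}
\label{prop:main}
Suppose that $0<\eta<\frac{\sigma^2}{\lambda_1(\lambda_1+\sigma^2)}$ and that the gradient noise is $G$-sub-Gaussian.
For every $\delta\in(0,1)$, with probability at least $1-\delta$, the inequalities
\begin{equation}
\label{eq:main}
\err_i\leq\frac{\rho_i}{\sqrt{\lambda_i}}\left(\frac{\|\bm{y}\|_2}{\eta\sigma^2t}+G\sqrt{\frac2t\log\frac{cN}{\delta}}\right),\qquad i=1,\dots,N,
\end{equation}
hold simultaneously with $c=2$.
If the $\bm\zeta_s$ are in addition independent and Gaussian, the same is true with $c=1$.
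\end{proposition}

The complete proof is in Appendix~\ref{app:main}, with the Gaussian constant in Appendix~\ref{app:gauss} and the subspace and pointwise versions in Appendix~\ref{app:cor}.
The published bound is \eqref{eq:main} with $c=1$ and with $\rho_i$ replaced by $1$.
Its statement has $|\mathcal{I}|$ inside the logarithm, which its proof sets to $N$.
The factor $\rho_i$ also occurs in that proof, and is discarded in the last step.

\subsection{Summing the Recursion}

Along an eigenvector of $\K$, the error of the iterates obeys a scalar recursion $e_s=(1-p)e_{s-1}+z_s$, where $0<p<1$ and $z_s$ is noise.
The quantity to be bounded is $S_t=e_1+\dots+e_t$.
Adding the first $s$ equations shows that these sums obey the same contraction,
\begin{equation}
S_s=(1-p)S_{s-1}+(1-p)e_0+(z_1+\dots+z_s).
\end{equation}
The largest of the $|S_s|$ is thus at most $1-p$ times itself plus the largest input, and so at most $1/p$ times the largest input.
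This is the classical bounded-input, bounded-output estimate for a contraction.
Our observation is that, applied to the summed errors, it is already sharp enough to give Proposition~\ref{prop:main}.

In contrast with the first route of Section~\ref{sec:sgd}, the proof has no formula for the iterates, no noiseless comparison sequence, no exchange of sums, and no geometric series.
In contrast with the second, it needs no estimate of the last iterate.
Probability enters only at the end, so the intermediate bound \eqref{eq:pathwise} holds for arbitrary gradient errors, including biased ones.

\subsection{The Constant Inside the Logarithm}

Lin et al.\ carry out their calculation for Gaussian noise, and then pass to sub-Gaussian noise by comparing moment generating functions.
This passage costs a factor of $2$ in the two-sided tail bound, which their statement omits.
To see that the omission matters, take $N=t=1$, $\K=1$, $\bm{y}=0$, $\sigma^2=10$, $\eta=0.9$ and $\delta=0.7$, and let $\bm\zeta_1$ be a uniform random sign, so that $G=1$.
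The error always equals $0.9$, while the published bound is $\sqrt{2\log(1/0.7)}<0.85$.
The failure is not confined to short runs or to large $\delta$.

\begin{proposition}
\label{prop:sharp}
Fix $N,t\geq1$ and $c\in[1,2)$.
There are arbitrarily small $\delta>0$, and problems with an admissible learning rate and i.i.d.\ $1$-sub-Gaussian noise, for which \eqref{eq:main} fails with probability greater than $\delta$, even with $\rho_i$ replaced by $1$.
\end{proposition}

We prove this in Appendix~\ref{app:sharp}.
The correction costs nothing along the top spectral basis functions.
If $N/\delta\geq2$ then $\log(2N/\delta)\leq2\log(N/\delta)$, and if $\lambda_i\geq\sigma^2/2$ then $\sqrt2\rho_i<1$.
For all such $i$, Proposition~\ref{prop:main} gives the published inequality under general sub-Gaussian noise.

\section{Conclusion}

We derived the spectral error bound for SGD in Gaussian processes from one deterministic inequality and one standard tail bound.
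The inequality shows that, in each spectral direction, the averaged error is controlled by the initial error and the largest partial sum of the noise.
We also showed that the published logarithm needs an extra factor of $2$ in its argument for general sub-Gaussian noise, and none for Gaussian noise.

\appendix

\section{Proof of the Spectral Error Bound}

\subsection{Convergence under Sub-Gaussian Noise}
\label{app:main}

We begin with the deterministic inequality.
In this subsection $|\cdot|$ is the absolute value on $\R$.
Other seminorms are needed only for the Gaussian constant.

\begin{lemma}
\label{lem:sum}
Let $|\cdot|$ be a seminorm on a real vector space, let $0<p\leq1$, and suppose that $e_s=(1-p)e_{s-1}+z_s$ for $s=1,\dots,t$.
Then
\begin{equation}
p\,|e_1+\dots+e_t|\leq|e_0|+\max_{1\leq s\leq t}|z_1+\dots+z_s|.
\end{equation}
\end{lemma}

\begin{proof}
Call the right-hand side $R$.
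Let $S_0=0$, $S_s=e_1+\dots+e_s$ and $M=\max_{0\leq s\leq t}|S_s|$.
Adding the first $s$ equations gives $S_s=(1-p)(S_{s-1}+e_0)+z_1+\dots+z_s$.
Hence $M\leq(1-p)M+R$, that is, $pM\leq R$.
\end{proof}

The only other ingredient is the maximal form of the Azuma--Hoeffding inequality \cite{hoeffding63,azuma67}.
We include its standard derivation.

\begin{result}
\label{res:azuma}
If \eqref{eq:subg} holds, $\bm{u}$ is a unit vector, and $W_s=\bm{u}^T(\bm\zeta_1+\dots+\bm\zeta_s)$, then for all $r>0$
\begin{equation}
\Prob\Big(\max_{1\leq s\leq t}|W_s|\geq r\Big)\leq2\exp\Big(-\frac{r^2}{2G^2t}\Big).
\end{equation}
\end{result}

\begin{proof}
A nonnegative supermartingale started at $1$ reaches level $\ell$ with probability at most $1/\ell$ \cite{ville39}.
Apply this to the two processes $\exp(\pm\theta W_s-\theta^2G^2s/2)$, with $\theta=r/(G^2t)$ and $\ell=\exp(r^2/(2G^2t))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main} with $c=2$]
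Fix $i$, and let $e_s=\bm{u}_i^T(\bm\alpha^*-\bm\alpha_s)$ and $W_s=\bm{u}_i^T(\bm\zeta_1+\dots+\bm\zeta_s)$.
By \eqref{eq:grad} and \eqref{eq:sgd},
\begin{equation}
\label{eq:scalar}
e_s=(1-p)e_{s-1}+\eta\,\bm{u}_i^T\bm\zeta_s,
\qquad
p=\frac{\eta\lambda_i}{\rho_i},
\qquad
|e_0|=\frac{|\bm{u}_i^T\bm{y}|}{\lambda_i+\sigma^2}\leq\frac{\|\bm{y}\|_2}{\sigma^2},
\end{equation}
and $0<p<1$ by the condition on $\eta$.
Therefore \eqref{eq:proj} and Lemma~\ref{lem:sum} give, for every realization of the noise,
\begin{equation}
\label{eq:pathwise}
\err_i=\frac{\sqrt{\lambda_i}}{t}\,|e_1+\dots+e_t|
\leq\frac{\rho_i}{\sqrt{\lambda_i}}\left(\frac{\|\bm{y}\|_2}{\eta\sigma^2t}+\frac1t\max_{1\leq s\leq t}|W_s|\right).
\end{equation}
By Result~\ref{res:azuma}, the maximum exceeds $G\sqrt{2t\log(2N/\delta)}$ with probability at most $\delta/N$.
A union bound over $i$ finishes the proof.
\end{proof}

\subsection{The Constant for Gaussian Noise}
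\label{app:gauss}

For Gaussian noise, we apply the same lemma to means and standard deviations.

\begin{proof}[Proof of Proposition~\ref{prop:main} with $c=1$]
Keep the notation of \eqref{eq:scalar}.
The variables $\bm{u}_i^T\bm\zeta_s$ are independent Gaussians, centered and of variance at most $G^2$ by \eqref{eq:subg}.
The sum $S=e_1+\dots+e_t$ is an affine function of them, and so is Gaussian.
Lemma~\ref{lem:sum}, with the seminorms $X\mapsto|\E X|$ and $X\mapsto\sqrt{\Var X}$ on square-integrable random variables, gives
\begin{equation}
p\,|\E S|\leq\frac{\|\bm{y}\|_2}{\sigma^2},\qquad p\sqrt{\Var S}\leq\eta G\sqrt{t}.
\end{equation}
A standard Gaussian $Z$ with density $\varphi$ satisfies $\Prob(|Z|>r)=2\int_0^\infty\varphi(r+z)\,\mathrm{d}z\leq e^{-r^2/2}$ for $r\geq0$, because $\varphi(r+z)\leq e^{-r^2/2}\varphi(z)$ for $z\geq0$.
Thus $p|S|\leq\|\bm{y}\|_2/\sigma^2+\eta G\sqrt{2t\log(N/\delta)}$ outside an event of probability at most $\delta/N$.
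Substitute this into $\err_i=\sqrt{\lambda_i}\,|S|/t$ and take a union bound over $i$.
\end{proof}

\subsection{Subspaces, Pointwise Errors, and Posterior Samples}
\label{app:cor}

The companion bounds of \cite{lin23} now follow by expanding in the spectral basis.

\begin{corollary}
In the setting of Proposition~\ref{prop:main}, with $c$ as given there, let $B_n=\frac{\|\bm{y}\|_2}{\eta\sigma^2t}+G\sqrt{\frac2t\log\frac{cn}{\delta}}$.
Fix a nonempty $\mathcal{I}\subseteq\{1,\dots,N\}$, and let $\proj_{\mathcal{I}}$ be the orthogonal projection onto the span of $\{u^{(i)}:i\in\mathcal{I}\}$.
Each of the following holds with probability at least $1-\delta$, the second at all inputs simultaneously:
\begin{equation}
\|\proj_{\mathcal{I}}(\mupost-\musgd)\|_{H_k}\leq B_{|\mathcal{I}|}\sqrt{\sum_{i\in\mathcal{I}}\frac1{\lambda_i}},
\qquad
|\mupost(\cdot)-\musgd(\cdot)|\leq B_N\sum_{i=1}^N\frac{|u^{(i)}(\cdot)|}{\sqrt{\lambda_i}}.
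\end{equation}
\end{corollary}

\begin{proof}
Taking the union bound over $\mathcal{I}$ alone gives $\err_i\leq B_{|\mathcal{I}|}/\sqrt{\lambda_i}$ for all $i\in\mathcal{I}$, with probability at least $1-\delta$.
The function $\mupost-\musgd$ is a linear combination of the orthonormal functions $u^{(i)}$, with coefficients of absolute value $\err_i$.
Pythagoras' theorem gives the first claim.
The triangle inequality, with $\mathcal{I}=\{1,\dots,N\}$, gives the second.
\end{proof}

Since $\bm{y}$ was an arbitrary vector, the bounds also apply to the linear systems that define posterior samples in \cite{lin23}.
One conditions on the prior draw $f$ and the simulated observation noise $\bm\varepsilon$, and replaces $\bm{y}$ by $f(\bm{x})+\bm\varepsilon$.

\section{Necessity of the Factor Two}
\label{app:sharp}

The construction below is not used in the proof of Proposition~\ref{prop:main}.
It relies on noise that is almost always zero, and whose rare large values nearly attain the sub-Gaussian tail bound on both sides.

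\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $b\in(0,1)$ with $2b^t>c$, and set $q=be^{-a^2/2}$ for a large $a>0$.
We first show that, once $a$ is large enough,
\begin{equation}
\label{eq:cosh}
2q(\cosh(a\theta)-1)\leq e^{\theta^2/2}-1\qquad\text{for all }\theta\in\R.
\end{equation}
By symmetry, let $\theta\geq0$.
Define $\theta_0>0$ by $e^{-\theta_0^2/2}=1-b$.
For $\theta\leq\theta_0$, the left side is at most $qa^2e^{a\theta_0}\theta^2$, which is at most $\theta^2/2$ for large $a$.
For $\theta\geq\theta_0$, it is at most $qe^{a\theta}\leq be^{\theta^2/2}\leq e^{\theta^2/2}-1$.
This proves \eqref{eq:cosh}.

Take $\K=\I$ and $\bm{y}=\bm{0}$, and increase $a$ until $2Nq<1$.
Let the $\bm\zeta_s$ be independent, equal to each of the $2N$ vectors $\pm a\bm{u}_i$ with probability $q$, and zero otherwise.
Writing $\theta_i=\bm{u}_i^T\bm\theta$, we obtain from \eqref{eq:cosh} that
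\begin{equation}
\E\exp(\bm\theta^T\bm\zeta_s)=1+\sum_{i=1}^N2q(\cosh(a\theta_i)-1)\leq1+\sum_{i=1}^N\big(e^{\theta_i^2/2}-1\big)\leq\prod_{i=1}^Ne^{\theta_i^2/2},
\end{equation}
so the noise is $1$-sub-Gaussian.

Let $A$ be the event that $\bm\zeta_1=\dots=\bm\zeta_t\neq\bm{0}$.
Since $\Prob(A)=2Nb^te^{-ta^2/2}$, we can pick $\delta$ with $cNe^{-ta^2/2}<\delta<\Prob(A)$, and $\delta\to0$ as $a\to\infty$.
With $\rho_i$ replaced by $1$, the right side of \eqref{eq:main} equals $r=\sqrt{(2/t)\log(cN/\delta)}$, which is less than $a$.
Choose $\eta\in(r/a,1)$, and then $\sigma^2$ large enough that $\eta<\sigma^2/(1+\sigma^2)$.
On $A$, let $i$ be the direction of the common noise vector.
By \eqref{eq:scalar} with $e_0=0$, the errors $e_1,\dots,e_t$ all have the same sign and absolute value at least $\eta a$.
Hence $\err_i\geq\eta a>r$ on an event of probability greater than $\delta$.
\end{proof}

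\end{document}
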